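# Changing the Entropic Index of a Jensen-Tsallis Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen-Tsallis kernels form a family, indexed by $q\in[0,2]$, that contains the Boolean, Jensen-Shannon, and linear kernels. In practice, the best index depends on how the data are encoded. This paper asks whether a change of index can be undone by a change of encoding. We show that every normalized $N$-point Gram matrix of index $q$ is reproduced exactly by the kernel of any other index $r$, up to a ridge on the diagonal. We determine the order of the smallest such ridge for every pair $(q,r)$. It is bounded in $N$ if and only if $q\le r$ or $q<1$. For $1<r<q\le2$, it grows as $N^{(q-r)/(q+r-r^2)}$. For $r=0$ and $N\ge10$, we obtain its exact value.

## 1. Introduction

Martins *et al.* (2008) introduced the Jensen-Tsallis (JT) kernels and proved that they are positive definite for $q\in[0,2]$. In their text categorization experiments, passing from *tf* to *tf-idf* features tended to raise the best value of $q$. This suggests that the index and the encoding may be partly interchangeable. How much of the effect of $q$ survives when any re-encoding of the data is allowed?

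Earlier work mostly compares JT kernels with inner products, through exact Hilbert space embeddings (Berg *et al.*, 1984; Briët & Harremoës, 2009) or approximate feature maps (Vedaldi & Zisserman, 2012). In our terms, this is the passage to index $2$. The two ends of the family have also been compared. Their Gram matrices form the correlation cone (Deza & Laurent, 1997) and the strictly larger completely positive cone (see Embrechts *et al.*, 2016). The closest quantitative result we know is due to Chierichetti *et al.* (2017): approximating the cosine similarity of subsets of an $n$-element set by hash collision probabilities takes distortion $\Theta(\sqrt n)$. We know of no earlier bounds of this kind between intermediate indices.

This paper makes three contributions:

- We determine, up to constant factors, the ridge needed to pass from any index to any other. All indices below the Shannon value $1$ are equivalent up to a bounded ridge. From $1$ on, no index can be replaced by a smaller one with a bounded ridge.
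- We compute the ridge exactly for the Boolean target, and find its exact limit when the index is lowered within $[0,1)$.
- We give explicit re-encodings attaining these rates, and show that samples made of point masses and a uniform measure force them.

Sec. 2 reviews JT kernels and their Gram matrices, and Sec. 3 states the main result. Sec. 4 constructs the re-encodings, Sec. 5 proves matching lower bounds, and Sec. 6 concludes.

Throughout, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $q$ and $r$.

## 2. Jensen-Tsallis Gram Matrices

For $x,y\ge0$ and $q\in[0,2]$, let

$$\kappa_q(x,y)\triangleq\frac{(x+y)^q-x^q-y^q}{2^q-2},$$

with $0^0=0$ and the limiting value at $q=1$. This function is homogeneous of degree $q$, with $\kappa_q(x,x)=x^q$ and $\kappa_q(x,0)=0$. The weighted JT kernel $\widetilde k_q(\boldsymbol\mu,\boldsymbol\mu')$ of Martins *et al.* (2008) is a positive multiple of $\sum_\ell\kappa_q(\mu_\ell,\mu'_\ell)$, where $\ell$ runs over the letters of the alphabet. We use the latter normalization.

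**Definition 1** *The cone $\mathcal C_q^N$ consists of the finite nonnegative combinations of the matrices $[\kappa_q(x_i,x_j)]_{i,j=1}^N$, with $\mathbf x\in\mathbb R_+^N$.*

For $q>0$, the coefficients can be absorbed into $\mathbf x$, so these are precisely the JT Gram matrices of $N$ measures on a finite alphabet. For $q=0$, the coefficients are weights on the letters. The cone is closed, since its generators, scaled to trace one, form a compact set. It contains the nonnegative diagonal matrices.

Put $g_s(x)\triangleq(1-e^{-sx})/s$ and $g_0(x)\triangleq x$, so that $g_s(x)\le\min(x,1/s)$. Write $f^{\otimes2}(x,y)=f(x)f(y)$. For $q>0$, the classical integral representation of power functions (Berg *et al.*, 1984) gives

$$\kappa_q=\int g_s^{\otimes2}\,\nu_q(ds),\tag{1}$$

where $\nu_2$ is the unit mass at $0$, and $\nu_q(ds)=c_qs^{1-q}ds$ on $(0,\infty)$ for $q<2$. Indeed, both sides vanish on the axes and have mixed derivative a positive multiple of $(x+y)^{q-2}$. Using binary vectors and (1), we get $\mathcal C_0^N\subseteq\mathcal C_q^N\subseteq\mathcal C_2^N$.

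We also use the means $M_q(u,v)\triangleq\kappa_q(u^{1/q},v^{1/q})$, with $M_0\triangleq\min$.

**Proposition 1** *The function $M_q$ is nondecreasing, concave, and homogeneous of degree one. It satisfies $\min(u,v)\le M_q(u,v)\le\sqrt{uv}$ and*

$$\sum_\ell M_q(u_\ell,v_\ell)\le M_q\Big(\sum_\ell u_\ell,\sum_\ell v_\ell\Big).\tag{2}$$

*If $q<1$, then $M_q(z,1)\to1/(2-2^q)$ as $z\to\infty$. On $z\ge1$, we have $M_1(z,1)\asymp1+\ln z$, and $M_q(z,1)\asymp z^{1-1/q}$ if $q>1$.*

*Proof:* The case $q=0$ is clear. Otherwise,

$$\frac{d}{dz}M_q(z,1)=\frac{(1+z^{-1/q})^{q-1}-1}{2^q-2},\tag{3}$$

which reads $\frac12\log_2(1+1/z)$ at $q=1$. This derivative is positive, decreasing, and $\asymp z^{-1/q}$ on $z\ge1$. Together with homogeneity, this gives monotonicity, concavity, (2), and the growth rates. The bounds by $\min(u,v)$ and $\sqrt{uv}$ follow from monotonicity and from Cauchy-Schwarz in (1). The limit for $q<1$ is immediate from the definition. □

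## 3. The Cost of Changing the Index

**Definition 2** *For $N\ge2$, let $\Lambda_N(q,r)$ be the least $\Lambda\ge1$ such that*

$$K+(\Lambda-1)I\in\mathcal C_r^N\quad\text{for every }K\in\mathcal C_q^N\text{ with unit diagonal.}$$

Thus the $N$ objects can be re-encoded, possibly on a new alphabet, so that index $r$ reproduces all their pairwise similarities and each self-similarity becomes $\Lambda$. For $q=1$, the unit diagonal means that the inputs are probability distributions.

This quantity has a direct meaning in learning. Consider kernel ridge regression with index $q$ and ridge $\lambda\ge\Lambda-1$. It makes the same held-out predictions as index $r$ with ridge $\lambda-(\Lambda-1)$ on the re-encoded data, for every labeling and every train/test split of the $N$ objects.

**Proposition 2 (main result)** *For fixed $q,r\in[0,2]$, as $N\to\infty$,*

$$\Lambda_N(q,r)\asymp\begin{cases}
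1,& q\le r\ \text{ or }\ q<1,\\
\ln N,& r<q=1,\\
N^{1-1/q},& r<1<q,\\
N^{1-1/q}/\ln N,& r=1<q<2,\\
\sqrt{N/\ln N},& r=1,\ q=2,\\
N^{(q-r)/(q+r-r^2)},& 1<r<q.
\end{cases}\tag{4}$$

*Moreover,*

$$\lim_{N\to\infty}\Lambda_N(q,r)=\frac{2-2^r}{2-2^q}\qquad(r<q<1),\tag{5}$$

$$\Lambda_N(q,0)=M_q(N-1,1)\qquad(N\ge10).\tag{6}$$

Two instances of (6) are worth stating separately.

**From Jensen-Shannon to Boolean** For any $N\ge10$ distributions $\mathbf p_i$, there are subsets $A_i$ of a finite weighted set such that $A_i\cap A_j$ has weight exactly $1-JS(\mathbf p_i,\mathbf p_j)/\ln2$ for all $i\ne j$. Each $A_i$ has weight

$$\tfrac12\big[N\log_2N-(N-1)\log_2(N-1)\big]=\tfrac12\log_2(eN)+o(1),$$

and no smaller weight works in general.

**From linear to Boolean** Here $\Lambda_N(2,0)=\sqrt{N-1}$ for $N\ge10$. The unit-diagonal members of $\mathcal C_0^N$ are the tail-dependence matrices (Embrechts *et al.*, 2016, Thm. 3.3). Hence $I+(K-I)/\sqrt{N-1}$ is a tail-dependence matrix for every completely positive $K$ with unit diagonal, and the factor is optimal.

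## 4. Re-encodings

### 4.1. A Calculus of Costs

**Definition 3** *A symmetric function $k\ge0$ on a set $\mathcal X$ has $r$-cost $d:\mathcal X\to\mathbb R_+$ if the following holds for every finite list $x_1,\dots,x_N\in\mathcal X$, with repetitions allowed: the matrix with off-diagonal entries $k(x_i,x_j)$ and diagonal entries $d(x_i)$ lies in $\mathcal C_r^N$.*

For example, $\kappa_r$ has $r$-cost $x^r$. Any upper bound on a cost is again a cost, and a $0$-cost is an $r$-cost for every $r$. Since $\mathcal C_r^N$ is a closed convex cone, the following rules hold whenever the resulting costs are finite.

- **(R1)** Kernels and their costs may be summed or integrated with nonnegative weights.
- **(R2)** If $k$ has cost $d$ and $F(x)$ is a random point of $\mathcal X$, then $\mathbb E\,k(F(x),F'(y))$ has cost $\mathbb E\,d(F(x))$. The prime denotes an independent draw. To see this, draw independently for each entry of the list.
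- **(R3)** If $0\le f\le H$, then $f^{\otimes2}$ has $0$-cost $Hf$. To see this, apply (R2) to Bernoulli variables with means $f(x)/H$ and multiply by $H^2$.

Rule (R3) is standard (*e.g.*, Embrechts *et al.*, 2016, Prop. 2.1).

We re-encode one letter at a time. Let $x_1,\dots,x_N$ be the masses that the $N$ measures give to that letter, and let $Z=\sum_jx_j^q$. Summed over the letters, $x_j^q$ gives $1$ and $Z$ gives $N$. By Hölder's inequality,

$$\sum_{\text{letters}}x_j^\rho\,Z^{1-\rho/q}\le N^{1-\rho/q}\qquad(0<\rho<q).\tag{7}$$

### 4.2. Target Indices Below One

**Proposition 3** *For all $q$ and $r$, we have $\Lambda_N(q,r)\le\Lambda_N(q,0)\le M_q(N,1)$. If $N\ge10$, then $\Lambda_N(q,0)\le M_q(N-1,1)$.*

*Proof:* We may assume $q>0$. Let $x_*=\max_jx_j$. By (1) and (R3) with $H=g_s(x_*)$, the kernel $\kappa_q$ has $0$-cost $\kappa_q(x,x_*)$ on $[0,x_*]$. The cost at $x_j$ is at most $M_q(x_j^q,Z)$, and (2) gives the first claim.

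For the second, let $au+bv\ge M_q(u,v)$ be the tangent plane at $(1,N-1)$, where $b\ge0$. Suppose that $a\ge1$. Then

$$\kappa_q(x_j,x_*)\le a\,x_j^q+b\,(Z-x_j^q).$$

Indeed, if $x_j=x_*$, the left side is $x_j^q$; otherwise it is at most $M_q(x_j^q,Z-x_j^q)$. Summing over the letters gives $a+b(N-1)=M_q(1,N-1)$.

It remains to check that $a\ge1$. By (3), $a=((1+z)^{q-1}-1)/(2^q-2)$, with $z=(N-1)^{1/q}$.

- If $q>1$, then $z\ge3$, and $4^{q-1}-1\ge2^q-2$.
- If $q=1$, then $a=\frac12\log_2N\ge1$.
- If $q<1$, then $(1+z)^{q-1}\le4^{1-1/q}\le q^{\ln4}\le2^q-1$. For the last step, $\ln(2^q-1)-\ln4\,\ln q$ vanishes at $q=1$ and is nonincreasing on $(0,1]$, because $1-2^{-q}\ge q/2$ there. □

The next proof borrows the use of stable laws from the embedding theory of $L_p$ spaces (Bretagnolle *et al.*, 1966).

**Proposition 4** *If $r<q<1$, then $\Lambda_N(q,r)\le(2-2^r)/(2-2^q)$.*

*Proof:* For $r=0$, use Props. 1 and 3. Otherwise, let $Y$ be a positive stable variable of index $r/q\in(r,1)$. Then $\mathbb EY^r<\infty$, since $r$ is below that index. Put $F(x)=x^{q/r}Y$. The sum $F(x)+F'(y)$ has the law of $F(x+y)$, so

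$$\mathbb E\,\kappa_r(F(x),F'(y))=\mathbb EY^r\,\frac{2-2^q}{2-2^r}\,\kappa_q(x,y),\qquad \mathbb EF(x)^r=\mathbb EY^r\,x^q.$$

Apply (R2) and rescale. □

### 4.3. Building Blocks for Target Indices Above One

In this subsection, $1<r<2$. We first replace $\kappa_r$ by the simpler kernel

$$\psi_r(x,y)\triangleq\min(x,y)\max(x,y)^{r-1}.$$

**Proposition 5** *The kernel $\psi_r$ has $r$-cost $Cx^r$ on $\mathbb R_+$.*

*Proof:* Zero arguments give zero rows, so consider positive ones. For $0<v\le1$, let

$$\eta(v)\triangleq\frac{(1+v)^r-1-rv}{v^r}=r(r-1)\int_0^1(1-s)(s+1/v)^{r-2}ds.$$

This function is positive and increasing, and $\eta(1)=2^r-1-r<1$. Direct substitution gives $r\psi_r=(2^r-2)\kappa_r+E$, where $E(x,y)=x^r(1-\eta(x/y))$ for $x\le y$.

We first bound the cost of $E$ on a grid $\{R^k:k\in\mathbb Z\}$. Let $b=(1-\eta(1))/2$. Fix $R$ so large that $\epsilon_j\triangleq b^{-1}\sum_{i\ge j}R^{-ri}\le b$ for all $j\ge1$. Define the kernels

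$$P=\min(x,y)^r,\qquad D=P\,\mathbf 1[x=y],\qquad Q_j=P\,\mathbf 1[\max(x,y)\ge R^j\min(x,y)].$$

Both $P$ and $D$ have cost $x^r$, by (R1) and (R3) applied to indicators of half-lines and of points.

Put $e_0=b$ and, for $j\ge1$, put $e_j=1-\eta(R^{-j})$ and $\Delta_j=e_j-e_{j-1}$. Then $\Delta_j\ge0$ and $\sum_j\Delta_j\le1$. On the grid,

$$E=bP+bD+\sum_{j\ge1}\Delta_jQ_j.$$

For a grid point $z$, let $f_{z,j}(x)=b\,\mathbf 1[x=z]+\mathbf 1[x\ge R^jz]\in[0,1]$. Then

$$G_j\triangleq b^{-1}\sum_zz^rf_{z,j}^{\otimes2}=Q_j+bD+\epsilon_jP,$$

and $G_j$ has cost $(1+\epsilon_j)x^r$ by (R3). The difference $E-\sum_j\Delta_jG_j$ is a combination of $P$ and $D$ with coefficients in $[0,b]$. Hence $E$, and therefore $\psi_r$, has cost $Cx^r$ on the grid. By homogeneity, the same constant works on each shifted grid $\{R^{k+u}:k\in\mathbb Z\}$.

Finally, let $\bar x$ be $x$ rounded up to the shifted grid. Let $F(x)=\bar x$ with probability $x/\bar x$, and $F(x)=0$ otherwise. Then $\mathbb EF(x)^r\le R^{r-1}x^r$ and

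$$\mathbb E\,\psi_r(F(x),F'(y))=xy\max(\bar x,\bar y)^{r-2}.$$

The average of this expression over $u\in[0,1)$ is $\psi_r(x,y)\int_0^1R^{v(r-2)}dv$. Rules (R2) and (R1) finish the proof. □

The next construction produces one term of (1), together with a controlled tail of terms with larger $s$.

**Proposition 6** *Fix $p\in(r,2)$ and $H\ge1$, and let $\theta=(2-p)/(2-r)$ and $\gamma=\theta(r-1)$. There are $c_0,C_0>0$, depending only on $p,r,H$, with the following property. Let $\sigma>0$ and $0\le t\le\sigma$. For the points $x$ with $\sigma g_t(x)\le H$, there are random variables $F(x)\in[0,1]$ such that*

$$\mathbb EF(x)=c_0\sigma g_t(x),\qquad\mathbb EF(x)^r\le C_0\min\{1,(\sigma x)^{1+\gamma}\},$$

*and $\mathbb E\,\psi_r(F(x),F'(y))=c_0^2\sigma^2B_{t,\sigma}(x,y)$, where*

$$B_{t,\sigma}\triangleq g_t^{\otimes2}+(2-p)\,\sigma^{p-2}\int_t^\infty g_s^{\otimes2}\,s^{1-p}\,ds.\tag{8}$$

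*Proof:* Note that $0<\gamma<\theta<1$. Let

$$w_s(x)\triangleq-\partial_sg_s(x)=\int_0^xue^{-su}du\le s^{-2},$$

so that $\int_v^\infty w_s\,ds=g_v$. For $s\ge t$, define the decreasing function $h$ by

$$h(s)^{r-2}=1+\frac{s^{2-p}-t^{2-p}}{\sigma^{2-p}}.$$

Since $t\le\sigma$, we have

$$\max\{1,(s/\sigma)^\theta\}\le 1/h(s)\le2^{1/(2-r)}\max\{1,(s/\sigma)^\theta\}.$$

Draw $s\ge t$ with subprobability density $c_0\sigma w_s(x)/h(s)$ and set $F(x)=h(s)$. With the remaining probability, set $F(x)=0$. Splitting the integral at $\sigma$ bounds the total mass of this density by $c_02^{1/(2-r)}(H+1/(1-\theta))$, which is at most $1$ for small $c_0$.

The formula for $\mathbb EF(x)$ is immediate. Also $F\le1$, and

$$\mathbb EF(x)^r\le c_0\sigma^{1+\gamma}\int_0^\infty s^{-\gamma}w_s(x)\,ds=c_0\frac{\Gamma(1-\gamma)}{1+\gamma}(\sigma x)^{1+\gamma}.$$

Finally,

$$\frac{\psi_r(h(s),h(s'))}{h(s)h(s')}=h(\min(s,s'))^{r-2}=1+(2-p)\sigma^{p-2}\int_t^{\min(s,s')}v^{1-p}dv.$$

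Integrating against $c_0^2\sigma^2w_s(x)w_{s'}(y)\,ds\,ds'$ gives (8). □

**Proposition 7** *If $q\le r$ or $q<1$, then $\Lambda_N(q,r)\le C$, for any $r\in[0,2]$.*

*Proof:* The cases $q=r$ and $r=2$ are immediate, and Prop. 3 covers $q<1$. Let $1\le q<r<2$. As $p\downarrow r$, we have $1+\gamma\to r$, so we can fix $p$ with $1+\gamma>q$.

Take $\sigma=t$ and $H=1$ in Prop. 6, which then applies to all $x\ge0$. By Prop. 5 and (R2), $B_{t,t}$ has cost $Ct^{-2}\min\{1,(tx)^{1+\gamma}\}$. The integral of this cost against $\nu_q(dt)$ is at most $Cx^q$, since $0<q<1+\gamma$. Exchanging the order of integration gives

$$\int B_{t,t}\,\nu_q(dt)=\Big(1+\frac{2-p}{p-q}\Big)\kappa_q.$$

Thus $\kappa_q$ has $r$-cost $Cx^q$. Now sum over the letters. □

### 4.4. Lowering the Index

To lower the index, we split each letter into $m$ parts. In each part, one of the $m$ largest masses serves as a pivot and has its row amplified.

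**Proposition 8** *Let $0<\rho<q$, and let $m\le N$ be a positive integer. Extend $\kappa_q$ from $[0,1]$ to $[0,1]\cup\{*\}$ by giving it the value $m\,\kappa_q(1,y)$ at $(*,y)$. Suppose that, for lists containing $*$ at most once, the extension has $r$-cost $Ay^\rho$ at $y$ and $A_*$ at $*$. Then*

$$\Lambda_N(q,r)\le A_*/m+A\,(N/m)^{1-\rho/q}.$$

*Proof:* Order the masses of a letter as $x_1\ge\dots\ge x_N$. For each $i\le m$ with $x_i>0$, take the matrix given by the hypothesis for the list $*,\,x_{i+1}/x_i,\dots,x_N/x_i$, and place it in rows and columns $i,\dots,N$. Zero its $i$-th row and column with probability $(i-1)/m$, take the expectation, and multiply by $x_i^q/m$. The sum of these matrices lies in $\mathcal C_r^N$.

Consider an entry $(j,k)$ with $j<k$. It receives $\kappa_q(x_j,x_k)/m$ from each $i\le\min(j-1,m)$. If $j\le m$, it also receives $(1-(j-1)/m)\,\kappa_q(x_j,x_k)$ from $i=j$. The total is $\kappa_q(x_j,x_k)$.

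By Jensen's inequality, the $j$-th diagonal entry is at most

$$\frac{A_*}{m}x_j^q+Ax_j^\rho\,\frac1m\sum_{i\le m}x_i^{q-\rho}\le\frac{A_*}{m}x_j^q+Ax_j^\rho(Z/m)^{1-\rho/q}.$$

Sum over the letters and apply (7). □

For $1<r<q\le2$, define

$$\alpha\triangleq\frac{q-r}{q(2-r)},\qquad\xi\triangleq\frac{q-r}{q+r-r^2},\qquad\text{so that}\quad\xi=\alpha\,(1-(r-1)\xi).\tag{9}$$

**Proposition 9** *If $1<r<q\le2$, then $\Lambda_N(q,r)\le CN^\xi$. Also, $\Lambda_N(2,1)\le C\sqrt{N/\ln N}$.*

*Proof:* For the first claim, it suffices to show that

$$\Lambda_N(q,r)\le C\big(m^{1/(r-1)}+(N/m)^\alpha\big)\qquad(1\le m\le N),\tag{10}$$

and then take $m=\lceil N^{(r-1)\xi}\rceil$.

Suppose first that $q=2$ and $1\le r<2$. Let $F(y)$ be Bernoulli with mean $y$, and let $F(*)=L$, where $\kappa_r(L,1)=m$. By (R2), Prop. 8 applies with $\rho=A=1$ and $A_*=L^r$.

- If $r>1$, Prop. 1 gives $L^r\le Cm^{r/(r-1)}$. This yields (10), since $\alpha=1/2$.
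- If $r=1$, then $\kappa_1(L,1)\ge\frac12\log_2L$, so $L\le4^m$. Taking $m=\lceil\frac18\log_2N\rceil$ proves the second claim.

Now let $1<r<q<2$. Use Prop. 6 with $p=q$, for which $1-(1+\gamma)/q=\alpha>0$. For $t>0$, set

$$\sigma(t)=\Big(\frac{1+t^{2-q}}{r-1}\Big)^{1/(2-q)},\qquad\omega(t)=(1+t^{2-q})^{1-r}\le1.$$

Then $t\le\sigma(t)\asymp1+t$, so a single constant $H$ works for all $t$ and all $y\in[0,1]$. Moreover, $\omega(0)=1$ and

$$-\omega'(t)=(2-q)\,\sigma(t)^{q-2}\,\omega(t)\,t^{1-q}.$$

Exchanging the order of integration in (8) therefore gives

$$\int B_{t,\sigma(t)}\,\omega(t)\,\nu_q(dt)=\int g_s^{\otimes2}\,\big[\omega(s)+(1-\omega(s))\big]\,\nu_q(ds)=\kappa_q.$$

For the pivot, let $L(t)=(m/\omega(t))^{1/(r-1)}\ge1$. Set $F(*)=L(t)$ with probability $\mathbb EF(1)$, and $F(*)=0$ otherwise. Since $F(y)\le1$,

$$\mathbb E\,\psi_r(F(*),F'(y))=\frac m\omega\,c_0^2\sigma^2\,g_t(1)\,g_t(y).$$

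Apply Prop. 5 and (R2), and integrate against $c_0^{-2}\sigma^{-2}\omega\,\nu_q(dt)$. This produces exactly the extended kernel of Prop. 8. Its costs at $y$ and at $*$ are at most

$$Cy^{1+\gamma}\int_0^\infty(1+t)^{\gamma-1}t^{1-q}dt\qquad\text{and}\qquad Cm^{r/(r-1)}\int_0^\infty\frac{1+t^{2-q}}{(1+t)^2}\,t^{1-q}dt.$$

Both integrals converge, since $1<1+\gamma<q<2$. Prop. 8 with $\rho=1+\gamma$ gives (10). □

### 4.5. The Jensen-Shannon Target

**Proposition 10** *If $1<q<2$, then $\Lambda_N(q,1)\le CN^{1-1/q}/\ln N$.*

*Proof:* Let $T\ge2$, and put $\lambda=\kappa_1(T,1)$ and $W=T/\lambda^2-1$. By Prop. 1, $1\le\lambda\asymp\ln T$ and $0\le W\le T$. Fix $b=b(q)$ so large that, for all $T\ge2$, the number $S=T^b$ satisfies

$$S\ge T(1+T),\qquad\nu_q([S,2S])\ge T\,\nu_q([0,T]).$$

For $t\le T$, $s\in[S,2S]$ and $y\in[0,1]$, put $\tau=(1+t)/3$ and

$$F(y)=\begin{cases}1&\text{with probability }\tau\,(g_t(y)-g_s(y)),\\ 1/T&\text{with probability }\tau\,Tg_s(y)/\lambda,\\0&\text{otherwise.}\end{cases}$$

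The two probabilities are at most $2/3$ and $1/3$. Using $\kappa_1(1,1/T)=\lambda/T$ and $g_t(y)-g_s(y)\le sy^2/2\le Sy^q$, we get

$$\mathbb E\,\kappa_1(F,F')=\tau^2\big(g_t^{\otimes2}+Wg_s^{\otimes2}\big),\qquad\mathbb EF(y)\le\tau\,(Sy^q+y/\lambda).$$

Integrate over $t\in[0,T]$ against $\tau^{-2}\nu_q(dt)$, and average over $s$ with respect to $\nu_q$ normalized on $[S,2S]$. Since $\int_0^\infty\tau^{-1}\nu_q(dt)<\infty$, the resulting cost is $C(Sy^q+y/\lambda)$.

The resulting kernel contains all of the integral (1) over $[0,T]$, and a fraction at most one of the integral over $[S,2S]$. By (R3) with $H=1/s$, the rest of (1) costs at most $y\int_T^\infty s^{-1}\nu_q(ds)\le CyT^{1-q}$. Hence $\kappa_q$ has $1$-cost $C(T^by^q+y/\ln T)$ on $[0,1]$.

Rescale each letter by $Z^{1/q}$ and apply (7). This gives

$$\Lambda_N(q,1)\le C\big(T^b+N^{1-1/q}/\ln T\big).$$

For large $N$, take $T^b=N^{(1-1/q)/2}$. □

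## 5. Lower Bounds

Let $q>0$. On an alphabet of $n$ letters, take $m$ copies of each of the $n$ unit point masses, and $m'=N-nm\ge1$ copies of the uniform measure with entries $n^{-1/q}$. The Gram matrix $K$ has unit diagonal. Distinct point masses have similarity $0$, and each has similarity $M_q(n,1)/n$ with the uniform measure.

Put $\Lambda=\Lambda_N(q,r)$. Any matrix in $\mathcal C_r^N$ has entries $\sum_\ell M_r(X_i(\ell),X_j(\ell))$ for some nonnegative vectors $X_i$. Represent $K+(\Lambda-1)I$ in this way. Vectors attached to distinct point masses have disjoint supports, because $M_r\ge\min$.

Let $U_a$ be the sum of the vectors attached to the $a$-th copies of the $n$ point masses. Let $V_1,\dots,V_{m'}$ be the vectors attached to the uniform measure. For $a\ne b$ and $j\ne k$, with $\ell$ suppressed in the summands,

$$\sum_\ell U_a=n\Lambda,\quad\sum_\ell V_j=\Lambda,\quad\sum_\ell M_r(U_a,U_b)=n,\quad\sum_\ell M_r(V_j,V_k)=1.\tag{11}$$

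For all $a$ and $j$,

$$\sum_\ell M_r(U_a,V_j)=M_q(n,1).\tag{12}$$

The case $m=m'=1$ is a star. Similar configurations appear in Embrechts *et al.* (2016) and Chierichetti *et al.* (2017).

**Proposition 11** *For $q>0$ and all $r$, we have $\Lambda_N(q,r)\ge M_q(N-1,1)/M_r(N-1,1)$.*

*Proof:* Take $m=m'=1$ and $n=N-1$. By (12), (2) and (11), $M_q(n,1)\le M_r(n\Lambda,\Lambda)=\Lambda M_r(n,1)$. □

The star does not give the last two rates in (4). For these, repeated points are needed. Copies have similarity only $1$ while their self-similarity is $\Lambda$, which forces their encodings to be nearly disjoint.

**Proposition 12** *If $1<r<q\le2$, then $\Lambda_N(q,r)\ge cN^\xi$. Also, $\Lambda_N(2,1)\ge c\sqrt{N/\ln N}$.*

*Proof:* Let $N$ be large, let $m=o(N)$ be chosen below, and take $n=\lfloor N/(2m)\rfloor$. By Prop. 3, $\Lambda\le\sqrt N\le m'$.

Put $\beta=1-1/r$ if $r>1$, and $\beta=1/3$ if $r=1$. In both cases $0<\beta<1/2$, and Prop. 1 gives

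$$M_r(u,v)\le C\max(u,v)^\beta\min(u,v)^{1-\beta}\le Cu^\beta v^{1-\beta}.\tag{13}$$

At each letter, define

$$P=\frac1{m^2}\sum_{a\ne b}\min(U_a,U_b),\qquad Q=\frac1{m'^2}\sum_{j,k}\min(V_j,V_k),\qquad\bar V=\frac1{m'}\sum_jV_j.$$

By (11), $\sum_\ell P\le n$, $\ \sum_\ell Q\le1+\Lambda/m'\le2$, and $\sum_\ell\bar V=\Lambda$.

Sort the values at each letter as $U_{(1)}\ge U_{(2)}\ge\cdots$ and $V_{(1)}\ge V_{(2)}\ge\cdots$. Counting pairs among the largest values gives

$$U_{(a)}\le2(m/a)^2P\quad(a\ge2),\qquad V_{(j)}\le\min\{(m'/j)\bar V,\ (m'/j)^2Q\}.$$

Since $0<\beta<1/2$, comparison with integrals yields

$$\frac1m\sum_{a\ge2}U_{(a)}^\beta\le CP^\beta,\qquad\frac1{m'}\sum_jV_j^{1-\beta}\le\int_0^\infty\min\Big\{\frac{\bar V}u,\frac Q{u^2}\Big\}^{1-\beta}du\le CQ^\beta\bar V^{1-2\beta}.\tag{14}$$

Average (12) over $a$ and $j$, and separate the term $U_{(1)}$ at each letter. Applying (13), (14), and Hölder's inequality to the other terms gives

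$$M_q(n,1)\le J+Cn^\beta\Lambda^{1-2\beta},\qquad J\triangleq\frac1{mm'}\sum_j\sum_\ell M_r(U_{(1)},V_j).\tag{15}$$

Note that $\sum_\ell U_{(1)}\le mn\Lambda$.

Suppose $r>1$. The same three inequalities give $J\le Cm^{-1}(mn\Lambda)^\beta\Lambda^{1-2\beta}$. Hence (15) implies

$$n^{1/r-1/q}\le C\Lambda^{2/r-1}\Big(1+(\Lambda^{r-1}/m)^{1/r}\Big).$$

Take $m=\lceil N^{(r-1)\xi}\rceil$. If $\Lambda\ge N^\xi$, there is nothing to prove. Otherwise the last factor is at most $2$, so $\Lambda\ge cn^\alpha$, and $n^\alpha\asymp N^\xi$ by (9).

Suppose $r=1$ and $q=2$, and take $m=\lceil\ln N\rceil$. By (2), $J\le m^{-1}\Lambda M_1(mn,1)\le C\Lambda$. Hence (15) implies

$$\sqrt n\le C\Lambda+C(n\Lambda)^{1/3}.$$

Whichever term on the right is larger, we get $\Lambda\ge c\sqrt n$, and $n\asymp N/\ln N$. □

*Proof of Prop. 2:* The first line of (4) is Prop. 7. The second and third lines, and (6), follow from Props. 3 and 11, with the growth rates of Prop. 1. The fourth line follows from Props. 10 and 11, and the last two from Props. 9 and 12. Finally, (5) follows from Props. 4 and 11 and the limit in Prop. 1. □

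## 6. Conclusion

We have determined how far re-encoding can compensate for a change of entropic index. Raising the index, or moving it within $[0,1)$, needs only a bounded ridge. Every other change needs a ridge that grows with the sample size, at the rates in (4). The Jensen-Shannon kernel is the first member of the family that the Boolean kernel cannot reproduce with a bounded ridge.

These are worst-case results about exact reproduction, and the encodings may depend on the whole unlabeled sample. They do not compare test accuracy on particular datasets. We also leave open whether the ridge can be removed entirely when the index is raised, that is, whether $\mathcal C_q^N\subseteq\mathcal C_r^N$ for all $0<q<r<2$.
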